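# The Strength of Many Instruments under Serial Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent errors, $K$ instruments are strong when the concentration parameter $\mu_n^2$ is large relative to $\sqrt K$. The corrected first-stage $F$ test of Huang, Wang and Yao (2023) works on this scale. We determine how far the scale extends to stationary errors with unknown autocovariances $\gamma_k$. For one endogenous regressor, any fixed instrument matrix and a known weighted bound on the autocovariances, a convex program gives a number $R_n$ that replaces $\sqrt K$. As $K\to\infty$, uniformly consistent estimation is possible if and only if $\mu_n^2/R_n\to\infty$. For dummies of consecutive groups of fixed size, $R_n$ has order $\sqrt{K\log K}$ under geometric decay, and order $K^{(s+2)/(2s+3)}$ when $\sum_k(1+|k|)^s|\gamma_k|$ is bounded, $s\ge1/2$. We also find the rates for the least favourable instruments. Whenever $R_n/\sqrt K\to\infty$, every pre-test that is consistent on the $\sqrt K$ scale under i.i.d. normal errors has asymptotic size one over the error class.

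JEL Classification numbers: C12, C22, C26

## 1 Introduction

Applied researchers usually judge their instruments by the first-stage $F$ test of Stock and Yogo (2005). When the number of instruments $K$ is large, the quantity that matters is $\mu_n^2/\sqrt K$. Chao and Swanson (2005) obtained consistent estimators when this ratio diverges. Mikusheva and Sun (2022, hereafter MS2022) showed that no consistent test of the structural coefficient exists when it is bounded. Huang, Wang and Yao (2023, hereafter HWY2023) recentred and rescaled the $F$ statistic so that it tests this ratio when $K$ is proportional to the sample size $n$.

These results assume independent observations. Ligtenberg (2023) gives robust tests for independent clusters. For serial correlation, HWY2023 propose studying the effective $F$ statistic of Montiel Olea and Pflueger (2013), which they conjecture to be asymptotically normal after recentring and rescaling. This raises a prior question: can any statistic measure instrument strength on the $\sqrt K$ scale when the autocovariances are unknown?

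In this paper, we show that the answer is often no, even for the exactly balanced instruments that suit the corrected $F$ test best. For each instrument matrix and each weighted bound on the autocovariances, we define a threshold $R_n\ge\sqrt K$. If $\mu_n^2=o(R_n)$, no test can uniformly tell the instruments from irrelevant ones. If $\mu_n^2=O(R_n)$, no estimator is uniformly consistent. A two-step procedure based on one quadratic form succeeds as soon as $\mu_n^2/R_n\to\infty$. Without serial correlation, $R_n=\sqrt{Kn/(n-K)}$, which is the normalization in HWY2023.

Our second goal is to compute $R_n$. Table 1 collects the results for $K$ proportional to $n$. The rates are governed by the leverage of the instruments at each frequency. The leverages of the observations do not determine them.

| Instruments | No serial correlation | Geometric decay | Polynomial decay, order $s\ge1/2$ |
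|---|---|---|---|
| I.i.d. normal | $\sqrt K$ | $\sqrt K$ | $\sqrt K$ |
| Dummies of equal consecutive groups | $\sqrt K$ | $\sqrt{K\log K}$ | $K^{(s+2)/(2s+3)}$ |
| Independent Gaussian random walks | $\sqrt K$ | $\sqrt{K\log K}$ | $K^{(s+2)/(2s+3)}$ |
| Least favourable | $\sqrt K$ | $K^{(1+\theta)/2+o(1)}$ | $K$ |

*Table 1: Order of $R_n$ when $K/n\to\alpha\in(0,1)$. For random instruments the entries hold with probability tending to one. The exponent $\theta\in(0,1)$ is defined in Section 5.*

This study contributes to the literature on weak identification with many instruments, surveyed by Mikusheva and Sun (2024). We are not aware of earlier matching bounds for the consistency threshold under unknown serial correlation.

It also adds to work on the limits of autocorrelation-robust inference. Preinerstorfer and Pötscher (2016) and Pötscher and Preinerstorfer (2018) relate the breakdown of robust tests to the position of sinusoids relative to the regressors, allowing spectra that concentrate at a frequency. Our spectra are uniformly bounded, and the difficulty comes from the number of instruments. Dou (2024) derives optimal tests for a scalar parameter under restrictions on the spectrum. Our use of convex duality follows Donoho (1994) and Juditsky and Nemirovski (2020), and choosing a quadratic form of minimum norm goes back to Rao (1971).

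Section 2 sets out the model and defines $R_n$. Section 3 gives the lower bound, and Section 4 a procedure that attains it. Section 5 computes the rates, and Section 6 concludes. Proofs are in Section 7.

## 2 Model setup

As in HWY2023, let
$$
y=Y\beta+u,\qquad Y=Z\boldsymbol\pi+v,\qquad \mu_n^2=\frac{|Z\boldsymbol\pi|^2}{\sigma_{vv}^2},
$$
where $y,Y,u,v\in\mathbb R^n$ and $\sigma_{vv}^2=\mathrm{Var}(v_i)$. The $n\times K$ matrix $Z$ is nonrandom and has rank $K$, with $1\le K<n$. Random instruments independent of the errors are treated by conditioning.

Write $P=Z(Z'Z)^{-1}Z'$ and $M=I-P$. The instruments are *balanced* if $P_{ii}=K/n$ for all $i$. We use $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\asymp$ for equality up to constant factors.

**Assumption 1.** The weights $1=w_0\le w_1\le\dots\le\infty$ are known and satisfy $w_k\ge\sqrt k$.

For a real even function $f(\lambda)=\sum_{k\in\mathbb Z}\gamma_ke^{\mathrm ik\lambda}$, put $\|f\|_w=\sum_kw_{|k|}|\gamma_k|$, with $\infty\cdot0=0$. Our leading cases are:

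- *no serial correlation*: $w_k=\infty$ for $k\ge1$;
- *geometric decay*: $w_k=(1+k)e^{bk}$, with $b>0$;
- *polynomial decay*: $w_k=(1+k)^s$, with $s\ge1/2$.

Let $f_{uu}$, $f_{vv}$ and $f_{uv}$ have coefficients $\mathrm E u_iu_{i+k}$, $\mathrm E v_iv_{i+k}$ and $\frac12\mathrm E(u_iv_{i+k}+u_{i+k}v_i)$.

**Assumption 2.** (i) The errors $(u_i,v_i)$ have mean zero and are covariance stationary, with $\|f_{uu}\|_w,\|f_{vv}\|_w,\|f_{uv}\|_w\le2$ and $\sigma_{vv}^2\ge1/2$. (ii) For a fixed $\kappa\ge8$ and every symmetric $B$, the variances of $v'Bv$ and $v'Bu$ are at most $\kappa\|B\|_F^2$.

Given (i), part (ii) holds for Gaussian errors with $\kappa=8$. It holds with a larger $\kappa$ under absolutely summable fourth cumulants. We use it only for the upper bound.

A *configuration* consists of $\beta$, $\boldsymbol\pi$ and an error law satisfying Assumption 2. Let $\Theta(r)$ be the set of configurations with $\mu_n^2\ge r$. Our threshold is the value of the convex program
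$$
R_n=\min\Big\{\|A\|_F+\max_{0\le k<n}\frac{|\sum_iA_{i,i+k}|}{w_k}\ :\ A=A',\ PAP\succeq P\Big\}.\tag{1}
$$
The constraint makes $Y'AY$ respond fully to the instruments. The two terms of the objective bound the standard deviation and the mean of $v'Av$, up to constants.

**Proposition 1.** *Under Assumption 1, $\sqrt K\le R_n\le2K$. With no serial correlation, $R_n=\sqrt{Kn/(n-K)}$, and (1) is solved by $A_0=(nP-KI)/(n-K)$.*

For this $A_0$, the ratio $Y'A_0y/Y'A_0Y$ is the bias-corrected 2SLS estimator. Moreover,
$$
\frac{Y'A_0Y}{R_n}=\frac{Y'MY}{n-K}\sqrt{\frac{K(n-K)}{n}}\,(F-1),
$$
where $F$ is the first-stage statistic. The estimator and the normalization of HWY2023 thus both arise from (1).

## 3 A lower bound for all pre-tests and estimators

The following result holds in finite samples and for every instrument matrix.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every $r>0$ and every estimator $\hat\beta$, some Gaussian configuration in $\Theta(r)$ has*
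$$
\mathbb P\Big(|\hat\beta-\beta|\ge\min\Big\{\frac14,\frac{R_n}{16r}\Big\}\Big)\ge\frac25-\frac{16}{R_n}.
$$

*Now let $0<r\le R_n/8$, $\eta=(2r+16)/R_n$ and $\beta=0$.*

*(b) Suppose a test rejects with probability at most $\tau$ when $\boldsymbol\pi=0$ and the errors are i.i.d. $N(0,I_2)$. Then it rejects with probability at most $\tau+\eta$ at some Gaussian configuration in $\Theta(r)$.*

*(c) Suppose a test rejects with probability at least $1-\tau$ whenever $\mu_n^2\ge r$ and the errors are i.i.d. $N(0,I_2)$. Then it rejects with probability at least $1-\tau-\eta$ at some Gaussian configuration with $\boldsymbol\pi=0$.*

The reason is that a first-stage signal of strength up to order $R_n$ can imitate serial correlation in the errors.

Call a sequence of tests *consistent on the $\sqrt K$ scale* if, under i.i.d. $N(0,I_2)$ errors and $\beta=0$, its smallest power over $\mu_n^2\ge r_n$ tends to one whenever $r_n/\sqrt K\to\infty$. The corrected $F$ test has this property when $K/n\to\alpha\in(0,1)$. Taking $r=(R_n\sqrt K)^{1/2}$ in part (c) gives the next result.

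**Corollary 1.** *Let Assumption 1 hold and $R_n/\sqrt K\to\infty$. For every sequence of tests that is consistent on the $\sqrt K$ scale, the supremum of the rejection probability over Gaussian configurations with $\boldsymbol\pi=0$ tends to one.*

**Remark 1.** Corollary 1 covers the effective $F$ statistic with any kernel, bandwidth, and data-dependent centring and scaling. It does not dispute asymptotic normality around a centre that depends on the unknown spectrum. It shows that, when $R_n/\sqrt K\to\infty$, such a limit cannot yield a uniformly valid pre-test on the $\sqrt K$ scale.

## 4 A two-step procedure that attains the bound

Let $A_0$ solve (1), and define
$$
A=A_0+\frac{PA_0^2P}{R_n},\qquad F_A=\frac{Y'AY}{R_n},\qquad \hat\beta_A=\frac{Y'Ay}{Y'AY},
$$
with $\hat\beta_A=0$ if the denominator vanishes. The second term of $A$ controls the cross products of signal and error. For a cutoff $t\ge1$, the procedure is:

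1. Compute $A$ from the instruments and the weights.
2. Declare the instruments strong, and report $\hat\beta_A$, if $F_A>t$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is a constant $C$, depending only on $\kappa$, such that for all $t\ge1$ and $0<\epsilon\le1$:*

*(a) if $\boldsymbol\pi=0$, then $\mathbb P(F_A>t)\le C/t^2$;*

*(b) if $\mu_n^2\ge4tR_n$, then $\mathbb P(F_A\le t)\le CR_n/\mu_n^2$;*

*(c) at every configuration,*
$$
\mathbb P(|\hat\beta_A-\beta|>\epsilon)\le\frac{CR_n}{\epsilon^2\mu_n^2},\qquad
\mathbb P(F_A>t,\ |\hat\beta_A-\beta|>\epsilon)\le\frac{C}{\epsilon^2t}.
$$

The last inequality limits the chance of reporting a poor estimate, whatever the strength of the instruments. Theorems 1(a) and 2(c) together identify the consistency threshold.

**Corollary 2.** *Let Assumption 1 hold and $K\to\infty$. An estimator of $\beta$ that is consistent uniformly over $\Theta(r_n)$ exists if and only if $r_n/R_n\to\infty$.*

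## 5 The size of the threshold

Let $\lambda_j=2\pi j/n$, with $j$ taken modulo $n$, and let $e_j=n^{-1/2}(e^{\mathrm ik\lambda_j})_{k=1}^n$. The *spectral leverages* are
$$
\ell_j=e_j^*Pe_j\in[0,1],\qquad\text{so that}\quad\sum_j\ell_j=K.
$$
Write $f_j=f(\lambda_j)$. Call a real even function $f$ *admissible* if
$$
\|f\|_w\le1\qquad\text{and}\qquad\sum_j(1-\ell_j)f_j^2\le1.
$$

**Proposition 2.** *Let Assumption 1 hold.*

*(a) $R_n\le2\sqrt K+2\sup\sum_j\ell_jf_j$, where the supremum is over admissible $f$.*

*(b) $R_n\ge\frac13\sum_j\ell_jf_j$ for every nonnegative admissible $f$.*

*(c) If every $\ell_j<1$, then $R_n\le2\big(\sum_j\ell_j/(1-\ell_j)\big)^{1/2}$.*

By part (c), the $\sqrt K$ scale survives when the spectral leverages stay away from one. This covers i.i.d. normal instruments with $K/n\to\alpha\in(0,1)$. In that case $x'Px$ is $\mathrm{Beta}(K/2,(n-K)/2)$ for each real unit vector $x$, and a union bound gives $\max_j\ell_j\to\alpha$ in probability. The proof of (c) applies the leave-out correction of Kline, Saggio and Sølvsten (2020) in the Fourier basis.

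Persistent instruments have leverage near one at low frequencies. Suppose that $n=gK$ and the instruments are dummies of $K$ consecutive groups of $g\ge2$ observations. This design is balanced. It arises, for example, when each examiner handles one run of consecutive cases.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) For consecutive groups, let $H$ be the smallest positive integer with $H^3w_{gH}^2\ge K$. Then $R_n\asymp\sqrt{KH}$, with absolute constants. In particular, with constants depending on $s$ or $b$,*
$$
R_n\asymp\begin{cases}\sqrt K\,\big(1+K(K/n)^{2s}\big)^{1/(4s+6)}&\text{under polynomial decay},\\[2pt] \sqrt K\,\big(1+g^{-1}\log K\big)^{1/2}&\text{under geometric decay}.\end{cases}
$$

*(b) Let the columns of $Z$ be independent standard Gaussian random walks, and let $K/n\to\alpha\in(0,1)$. Let $H$ be the smallest positive integer with $H^3w_H^2\ge n$. With probability tending to one, $R_n\asymp\sqrt{nH}$, with constants depending on $\alpha$.*

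For groups of fixed size and $s=1$, the threshold is $K^{3/5}$. Even geometric decay leaves a factor $\sqrt{\log K}$, so Corollary 1 applies in both cases.

We turn to the least favourable instruments. The *band design* consists of the sines and cosines at the frequencies $\lambda_1,\dots,\lambda_{\lfloor K/2\rfloor}$, together with the constant if $K$ is odd. It is also balanced.

For $0<\alpha<1$, put
$$
J_\alpha=\{x\in\mathbb R:\operatorname{dist}(x,2\pi\mathbb Z)\ge\pi\alpha\}.
$$
Let $\theta(\alpha,b)\in(0,1)$ be the probability that planar Brownian motion started at $0$ reaches $\{|\operatorname{Im}z|=b\}$ before it hits $J_\alpha$.

**Theorem 4.** *The following rates hold both for the band design and for the supremum of $R_n$ over all $n\times K$ instrument matrices.*

*(a) Under polynomial decay, for all $1\le K<n$ and with constants depending on $s$,*
$$
R_n\asymp\sqrt K+K(K/n)^s.
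$$

*(b) Under geometric decay, if $K/n\to\alpha\in(0,1)$,*
$$
R_n=K^{(1+\theta(\alpha,b))/2+o(1)}.
$$

Under polynomial decay, the $\sqrt K$ scale is therefore valid for all designs if and only if $K=O(n^{2s/(2s+1)})$. By Theorem 3(a), consecutive groups already break it beyond this point. When $K$ is proportional to $n$, the band design requires $\mu_n^2/K\to\infty$, however large $s$ is. Uncorrected 2SLS is consistent under that same condition, so no bias correction can lower the threshold there.

## 6 Conclusion

The normalization of the corrected $F$ test is the value of program (1) for serially uncorrelated errors. Under unknown serial correlation, the same program gives the consistency threshold for every instrument matrix. The threshold keeps the order $\sqrt K$ when spectral leverage stays away from one. For other balanced instruments it can be as large as $K$.

Our statements are uniform over a class of error laws, and the least favourable law may change with $n$. The procedure takes the weights as given, and its probability bounds are conservative. Adapting to unknown weights, obtaining exact critical values and allowing many controls are left open.

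## References

Baernstein, A. (1974). Integral means, univalent functions and circular symmetrization. *Acta Mathematica* 133, 139–169.

Chao, J. C. and N. R. Swanson (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73, 1673–1692.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Dou, L. (2024). Optimal HAR inference. *Quantitative Economics* 15.

Huang, Z., C. Wang and J. Yao (2023). The first-stage F test with many weak instruments. arXiv:2302.14423.

Juditsky, A. and A. Nemirovski (2020). *Statistical Inference via Convex Optimization*. Princeton University Press.

Kline, P., R. Saggio and M. Sølvsten (2020). Leave-out estimation of variance components. *Econometrica* 88, 1859–1898.

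Ligtenberg, J. W. (2023). Inference in clustered IV models with many and weak instruments. arXiv:2306.08559.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

Mikusheva, A. and L. Sun (2024). Weak identification with many instruments. *Econometrics Journal* 27. arXiv:2308.09535.

Montiel Olea, J. L. and C. Pflueger (2013). A robust test for weak instruments. *Journal of Business & Economic Statistics* 31, 358–369.

Pötscher, B. M. and D. Preinerstorfer (2018). Controlling the size of autocorrelation robust tests. *Journal of Econometrics* 207, 406–431.

Preinerstorfer, D. and B. M. Pötscher (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* 32, 261–358.

Rao, C. R. (1971). Estimation of variance and covariance components: MINQUE theory. *Journal of Multivariate Analysis* 1, 257–275.

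Stock, J. H. and M. Yogo (2005). Testing for weak instruments in linear IV regression. In *Identification and Inference for Econometric Models*. Cambridge University Press.

## 7 Proofs of main results

We first derive the dual of (1), and then prove the results in the order stated. Write $R=R_n$ and $m=Z\boldsymbol\pi$. Let $T(f)=(\gamma_{i-k})_{i,k\le n}$ be the Toeplitz matrix of $f$, so that $\|T(f)\|_{\rm op}\le\|f\|_\infty\le\|f\|_w$.

### 7.1 Proof of Proposition 1

**Lemma 1.** *The minimum in (1) is attained, and*
$$
R=\max\{\operatorname{tr}S:\ S=PSP\succeq0,\ \|S-T(f)\|_F\le1\text{ for some }f\text{ with }\|f\|_w\le1\}.\tag{2}
$$

*Proof.* In the space of symmetric matrices, let
$$
\mathcal B=\{T(f)+E:\|f\|_w\le1,\ \|E\|_F\le1\}.
$$
This set is compact and convex, and it contains a neighbourhood of zero. Its support function $h(A)=\max_{B\in\mathcal B}\operatorname{tr}(AB)$ is the objective in (1).

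Let $R'$ be the maximum in (2). For feasible $A$ and $S$, we have $\operatorname{tr}S\le\operatorname{tr}(AS)\le h(A)$. Hence the objective in (1) is always at least $R'$.

The convex set $\{S=PSP\succeq0:\operatorname{tr}S>R'\}$ is disjoint from $\mathcal B$. By separation, some $A\ne0$ satisfies $\operatorname{tr}(AS)\ge h(A)>0$ on that set. Scale $A$ so that $h(A)=R'$. Take $S=cxx'$, where $x=Px$ is a unit vector, and let $c\downarrow R'$. This gives $x'Ax\ge1$, so $A$ is feasible. ∎

The pair $S=P/\sqrt K$, $f=0$ shows that $R\ge\sqrt K$. Every feasible $S$ has rank at most $K$ and $\|S\|_{\rm op}\le2$, so $R\le2K$.

With no serial correlation, the stated $A_0$ is feasible, has trace zero and has norm $\sqrt{Kn/(n-K)}$. Conversely, put $c=\sqrt{n/(K(n-K))}$. Then $S=cP$ and $f\equiv cK/n\le1$ are feasible in (2) and give the same value. ∎

### 7.2 Proof of Theorem 1

**Lemma 2.** *If $\Sigma_0\succeq I$ and $\|\Sigma_1-\Sigma_0\|_F\le1/2$, the total variation distance between $N(0,\Sigma_0)$ and $N(0,\Sigma_1)$ is at most $\frac12\|\Sigma_1-\Sigma_0\|_F$.*

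*Proof.* Let $x_i$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. Then $\sum x_i^2\le\|\Sigma_1-\Sigma_0\|_F^2\le1/4$. The Kullback–Leibler divergence is $\frac12\sum\{x_i-\log(1+x_i)\}\le\frac12\sum x_i^2$. Apply Pinsker's inequality. ∎

Let $(S,f)$ attain (2), and write $T=T(f)$. For $t>0$, draw $m\sim N(0,tS)$ independently of the errors. Then $m$ lies in the span of $Z$. Also, $|m|^2$ has mean $tR$ and variance $2t^2\operatorname{tr}S^2\le4t^2R$. By Chebyshev's inequality,
$$
\mathbb P(|m|^2<tR/2)\le16/R.\tag{3}
$$
Conditioning the prior on $|m|^2\ge tR/2$ therefore changes the law of the data by at most $16/R$ in total variation.

*Part (a).* Since $\Theta(r)$ shrinks as $r$ grows, we may assume that $r\ge R/4$. Put $t=2r/R$ and $\beta_1=1/(4t)\le1/2$.

In the first mixture, $\beta=0$ and the errors are i.i.d. $N(0,I_2)$. Then $(y,Y)$ is Gaussian with covariance $\Sigma_0=\operatorname{diag}(I,I+tS)$.

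In the second mixture, $\beta=\beta_1$ and the errors are Gaussian with the real spectral matrix given by
$$
f_{vv}=1,\qquad f_{uv}=-\beta_1-f/4,\qquad f_{uu}=1+\beta_1^2+\beta_1f/4.
$$
Its determinant is $1-\beta_1f/4-f^2/16>0$, and Assumption 2 holds. The covariance of $(y,Y)$ is now
$$
\Sigma_1=\Sigma_0+\frac14\begin{pmatrix}\beta_1(S-T)&S-T\\S-T&0\end{pmatrix}.
$$
Thus $\|\Sigma_1-\Sigma_0\|_F\le3/8$, and the two mixtures are within $3/16$ in total variation.

The two probabilities that $|\hat\beta-\beta|\ge\beta_1/2$ consequently sum to at least $13/16$. After conditioning on $|m|^2\ge r$, one of them is at least $13/32-16/R$. Some configuration in $\Theta(r)$ has probability at least as large as this average. Finally, $\beta_1/2=R/(16r)$.

*Parts (b) and (c).* Put $t=4r/R\le1/2$. Let $u$ be standard Gaussian white noise, independent of $v$.

For (b), let $v$ be Gaussian with $f_{vv}=1-tf$. Under the prior, $Y\sim N(0,I+t(S-T))$, which is within $t/2$ of $N(0,I)$.

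For (c), let $v$ be standard Gaussian white noise. Under the prior, $Y\sim N(0,I+tS)$, which is within $t/2$ of $N(0,I+tT)$. The latter is the law of $Y$ when $\boldsymbol\pi=0$ and $f_{vv}=1+tf$.

All these error laws satisfy Assumption 2 with $\sigma_{vv}^2\le3/2$. Hence $|m|^2\ge tR/2=2r$ implies $\mu_n^2\ge r$. By (3), each conditioned mixture is within $t/2+16/R=\eta$ of the corresponding law with $\boldsymbol\pi=0$. Both claims follow. ∎

### 7.3 Proof of Theorem 2

The matrix $PA_0^2P/R$ is positive semidefinite and has trace at most $R$. Therefore
$$
\|A\|_F\le2R,\qquad|\operatorname{tr}(AT(f))|\le2R\|f\|_w.
$$
Put $Q=m'Am=m'A_0m+|A_0m|^2/R$. Then $Q\ge|m|^2\ge\mu_n^2/2$. Since $\|A_0\|_{\rm op}\le R$, we also have
$$
|Am|^2\le4|A_0m|^2\le4RQ.
$$

Now expand
$$
Y'AY-Q=2m'Av+v'Av,\qquad Y'Au=m'Au+v'Au.
$$
The terms $m'Av$ and $m'Au$ have second moment at most $8RQ$. The terms $v'Av$ and $v'Au$ have absolute mean at most $4R$ and variance at most $4\kappa R^2$. With $\nu=Q/R\ge\mu_n^2/(2R)$, it follows that
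$$
\mathrm E(F_A-\nu)^2+\mathrm E(Y'Au/R)^2\le C_0(1+\nu),\tag{4}
$$
where $C_0$ depends only on $\kappa$.

In (a), $\nu=0$. In (b), $\nu\ge2t$. Both parts follow from (4) by Chebyshev's inequality.

For (c), the event $|\hat\beta_A-\beta|>\epsilon$ requires $F_A\le\nu/2$ or $|Y'Au|/R>\epsilon\nu/2$. By (4), its probability is at most $\min\{1,4C_0(1+\nu)/(\epsilon\nu)^2\}\le C_1/(\epsilon^2\nu)$. This proves the first bound, and also the second when $\nu>t/2$. When $\nu\le t/2$, (4) gives $\mathbb P(F_A>t)\le6C_0/t$. ∎

### 7.4 Proof of Proposition 2

Let $\Gamma(f)=\sum_jf_je_je_j^*$. This is the real symmetric circulant matrix $\sum_k\gamma_k\Pi^k$, where $\Pi$ is the cyclic shift. The matrix $\Pi^k$ differs from the corresponding non-cyclic shift in $\min(|k|,n)$ entries. Hence
$$
\|\Gamma(f)-T(f)\|_F\le\sum_k\sqrt{|k|}\,|\gamma_k|\le\|f\|_w.\tag{5}
$$
Moreover,
$$
\operatorname{tr}(P\Gamma(f))=\sum_j\ell_jf_j,\qquad\|M\Gamma(f)\|_F^2=\sum_j(1-\ell_j)f_j^2.
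$$

(a) Let $(S,f)$ attain (2), and write $\Gamma=\Gamma(f)$. By (5), $\|S-\Gamma\|_F\le2$. Since $MS=0$, we get $\|M\Gamma\|_F\le2$, so $f/2$ is admissible. Finally,
$$
R=\operatorname{tr}(P\Gamma)+\operatorname{tr}(P(S-\Gamma))\le\sum_j\ell_jf_j+2\sqrt K.
$$

(b) Put $\Gamma=\Gamma(f)$ and $S=P\Gamma P\succeq0$. Then $\Gamma-S=M\Gamma+P\Gamma M$ has Frobenius norm at most $2$. By (5), the pair $(S/3,f/3)$ is feasible in (2).

(c) Let $D=\sum_j\ell_j(1-\ell_j)^{-1}e_je_j^*$, which is real and symmetric. Put $B=P-(MD+DM)/2$. Then $PBP=P$ and $e_j^*Be_j=0$ for every $j$. Thus $\operatorname{tr}(B\Gamma(f))=0$, and (5) gives $|\operatorname{tr}(BT(f))|\le\|B\|_F\|f\|_w$. So $R\le2\|B\|_F$, where
$$
\|B\|_F^2\le K+\|MD\|_F^2=\sum_j\frac{\ell_j}{1-\ell_j}.\qquad∎
$$

### 7.5 Proof of Theorem 3

Write $a_k(\lambda)=\sin^2(k\lambda/2)$, and define the normalized Fejér kernel
$$
\phi_N=\frac{a_N}{N^2a_1}=\sum_{|k|<N}\frac1N\Big(1-\frac{|k|}N\Big)e^{\mathrm ik\lambda}.
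$$
In sums over $j$, these functions are evaluated at $\lambda_j$. For $1\le N\le n$,
$$
\|\phi_N\|_w\le w_N,\qquad\sum_j\phi_N=\frac nN,\qquad\sum_{j\ne0}\frac{a_N}{a_1}\le nN,\qquad\sum_ja_1\phi_N^2\le\frac n{N^3}.\tag{6}
$$

**Part (a).** By Proposition 1 we may assume that $K\ge20$. Then $H\le\lceil K^{1/3}\rceil$ gives $2H+1\le K/2$.

The leverages are $\ell_j=\phi_g(\lambda_j)$, and $1-\phi_g=4g^{-2}\sum_{k=1}^{g-1}(g-k)a_k$. We claim that
$$
a_g/8\le1-\phi_g\le g^2a_1.\tag{7}
$$
The upper bound follows from $a_k\le k^2a_1$. For the lower bound, use $a_k+a_{g-k}\ge a_g/2$ to get
$$
\sum_{k=1}^{g-1}(g-k)a_k\ge\sum_{k=1}^{g-1}\frac{k(g-k)}g\cdot\frac{a_k+a_{g-k}}2\ge\frac{g^2-1}{24}\,a_g.
$$

*Upper bound.* Let $f$ be admissible. For each integer $t$ with $H<t\le2H$,
$$
\sum_j\ell_jf_j=2\sum_{j\ne0}\ell_ja_{tg}f_j+\sum_j\ell_j\cos(tg\lambda_j)f_j.\tag{8}
$$
By (7), $\ell_j/(1-\ell_j)\le8/(g^2a_1)$ for $j\ne0$. By the Cauchy–Schwarz inequality and (6), the first term is at most
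$$
\Big(\frac{32}{g^2}\sum_{j\ne0}\frac{a_{tg}}{a_1}\Big)^{1/2}\le\sqrt{32Kt}\le8\sqrt{KH}.
$$
The second term equals
$$
K\sum_{x\in\mathbb Z}\Big(1-\frac{|x-tg|}g\Big)_+\ \sum_{k\equiv x\ (\mathrm{mod}\ n)}\gamma_k.
$$
Only $x$ with $gH<x<n/2$ contribute, so every $k$ involved has $|k|>gH$. For each $x$, the triangular weights sum over $t$ to at most one. The average of the second term over $t$ is therefore at most
$$
\frac KH\sum_{|k|>gH}|\gamma_k|\le\frac K{Hw_{gH}}\le\sqrt{KH}.
$$
Averaging (8) over $t$ and applying Proposition 2(a) gives $R\le20\sqrt{KH}$.

*Lower bound.* If $H\le2$, use $R\ge\sqrt K$. Otherwise put
$$
h=H-1,\qquad N=gh,\qquad\delta=\sqrt{h^3/K},\qquad f=\delta\phi_N.
$$
Minimality of $H$ gives $\|f\|_w\le\delta w_N\le1$. By (6) and (7), $\sum_j(1-\ell_j)f_j^2\le\delta^2g^2n/N^3=1$. So $f$ is nonnegative and admissible.

The Fourier coefficients of $\phi_g$ are nonnegative and sum to one. Those of $\phi_N$ are nonnegative, and at least $1/(2N)$ for $|k|<g$. Hence $\sum_j\ell_jf_j\ge\delta n/(2N)=\sqrt{Kh}/2$, and Proposition 2(b) applies.

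The two special cases follow from $H\asymp1+(K/g^{2s})^{1/(2s+3)}$ and $H\asymp1+g^{-1}\log K$.

**Part (b).** Write $Z=LG$, where $L$ is the lower triangular matrix of ones and $G$ has i.i.d. standard normal entries. Constants below depend only on $\alpha$. We first show that, with probability tending to one,
$$
c\,a_1(\lambda_j)\le1-\ell_j\le C\{a_1(\lambda_j)+1/n\}\quad\text{for all }j.\tag{9}
$$
Put $x_j=L^{-1}e_j$. Then
$$
|x_j|^2=\frac{1+4(n-1)a_1(\lambda_j)}n,\qquad1-\ell_j=\min_{z\in\mathbb C^K}|L(x_j-Gz)|^2.
$$

Since $\|L^{-1}\|_{\rm op}\le2$, the minimum is at least $\frac14|M_Gx_j|^2$, where $M_G$ projects off the columns of $G$. For a real unit vector $x$, the variable $|M_Gx|^2$ is $\mathrm{Beta}((n-K)/2,K/2)$. It falls below $(1-\alpha)/2$ with exponentially small probability. A union bound over the real and imaginary parts of the $x_j$ gives the left side of (9).

For the right side, let $V$ contain the leading $d=\lfloor K/2\rfloor$ right singular vectors of $L$. The next singular value of $L$ is $[2\sin\{(2d+1)\pi/(4n+2)\}]^{-1}=O(1)$.

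The singular values of a $p\times q$ standard Gaussian matrix with $p\le q$ lie within $\sqrt p+x$ of $\sqrt q$, except with probability at most $2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So, with probability tending to one, $V'G$ has full row rank and $\|G\|_{\rm op}\|(V'G)^+\|_{\rm op}\le C$. Take $z=(V'G)^+V'x_j$. Then $x_j-Gz$ is orthogonal to the columns of $V$ and has norm at most $(1+C)|x_j|$. This proves (9).

Now assume (9). Every admissible $f$ satisfies $|\sum_j(1-\ell_j)f_j|\le\sqrt n$, so it suffices to study $\sum_jf_j$. For $H<t\le2H$,
$$
\sum_jf_j=2\sum_{j\ne0}a_tf_j+n\sum_{k\equiv t\ (\mathrm{mod}\ n)}\gamma_k.
$$
By the Cauchy–Schwarz inequality, (6) and (9), the first term is at most $C\sqrt{nH}$. For large $n$, the average of the second term over $t$ is at most $n/(Hw_H)\le\sqrt{nH}$. Proposition 2(a) gives the upper bound.

For the lower bound, suppose $N=H-1\ge1$, and put $f=c_1\sqrt{N^3/n}\,\phi_N$. Then $\|f\|_w\le c_1$. By (6) and (9),
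$$
\sum_j(1-\ell_j)f_j^2\le Cc_1^2(1+N^2/n)\le2Cc_1^2.
$$
So $f$ is admissible for small $c_1$, and $\sum_j\ell_jf_j\ge c_1\sqrt{nN}-\sqrt n$. Use Proposition 2(b) if $c_1\sqrt N\ge2$. In all other cases $H$ is bounded, and $R\ge\sqrt K$ suffices. ∎

### 7.6 Proof of Theorem 4

We prove each upper bound for an arbitrary design and each lower bound for the band design. For the latter, $\ell_j=1$ at the included frequencies and their negatives, and $\ell_j=0$ elsewhere. Let $f^{[N]}$ be the Fourier series of $f$ truncated at degree $N$.

**Part (a), upper bound.** Put $N=\lfloor n/(8\pi K)\rfloor$. If $N=0$, use $R\le2K$. Otherwise let $f$ be admissible, so that $\|f-f^{[N]}\|_\infty\le1/w_N$.

By Bernstein's inequality, $|f^{[N]}|\ge\frac12\|f^{[N]}\|_\infty$ on an arc of length $1/N$. This arc contains at least $3K$ Fourier frequencies. At most $2K$ of them have $\ell_j>1/2$. The sum of $f_j^2$ over the others is at most $2$, so one of them has $|f_j|\le\sqrt{2/K}$. It follows that
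$$
\|f\|_\infty\le2\sqrt{2/K}+3/w_N.
$$
Since $\sum_j\ell_jf_j\le K\|f\|_\infty$ and $w_N\ge(n/(8\pi K))^s$, Proposition 2(a) gives the bound.

**Part (a), lower bound.** Since $R\ge\sqrt K$, we may assume that $K\ge4$. Fix a smooth even function $\psi$ with values in $[0,1]$, supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Put $h=\pi K/n$ and $f(\lambda)=ch^s\psi(\lambda/h)$ on $[-\pi,\pi]$.

Its coefficients satisfy $|\gamma_k|\le Cch^{s+1}(1+h|k|)^{-s-2}$. Hence $\|f\|_w\le1$ for a small $c$ depending only on $s$. The function vanishes at every excluded frequency except possibly zero, where it is at most one. So $f$ is admissible, and $\sum_j\ell_jf_j\ge ch^sK/4$. Apply Proposition 2(b).

**Part (b).** Let $U_\alpha$ be the bounded harmonic function on $\{|\operatorname{Im}z|<b\}\setminus J_\alpha$ that equals zero on $J_\alpha$ and one on the two edges of the strip. It is continuous on the closed strip, $2\pi$-periodic and even in both coordinates. We have $U_\alpha(0)=\theta(\alpha,b)$, which we abbreviate to $\theta(\alpha)$.

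The function $\theta$ is nondecreasing and continuous. Indeed, for $\alpha_1<\alpha_2$, the maximum principle gives
$$
0\le\theta(\alpha_2)-\theta(\alpha_1)\le\sup_{\pi\alpha_1\le x\le\pi\alpha_2}U_{\alpha_2}(x).
$$
These points are within $\pi(\alpha_2-\alpha_1)$ of a slit. By Beurling's estimate, the supremum is $O(\sqrt{\alpha_2-\alpha_1})$, locally uniformly in $\alpha_2\in(0,1)$.

We need two lemmas.

**Lemma 3.** *Let $J\subset\mathbb R$ be a $2\pi$-periodic union of nondegenerate closed intervals, finitely many per period. Suppose its complement has length at most $2\pi\alpha$ per period. Under geometric decay, if $\|f\|_w\le1$ and $|f|\le\epsilon<1$ on $J$, then $|f|\le\epsilon^{1-\theta(\alpha)}$ on $\mathbb R$.*

*Proof.* The function $f$ is analytic and bounded by one in the strip. For real $x\notin J$, the two-constants theorem gives $|f(x)|\le\epsilon^{1-p(x)}$. Here $p(x)$ is the harmonic measure at $x$ of the two edges, in the strip with $J$ removed.

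We use the following consequence of Baernstein (1974, Theorem 7). Let $D$ be a subdomain of a disc centred at zero, whose boundary contains the bounding circle. Let $D^*$ be its circular symmetrization about the positive axis. Then the harmonic measure of that circle at $\zeta$ in $D$ is at most its harmonic measure at $|\zeta|$ in $D^*$.

The map $\zeta=e^{\mathrm iz}$ takes our domain to the annulus $e^{-b}<|\zeta|<e^b$ with arcs of the unit circle removed. Symmetrization merges the gaps between these arcs into one gap centred at $1$. At points of the unit circle, the inner and outer circles have equal harmonic measure in either domain, by inversion. Hence $p(x)\le\theta(\alpha)$. ∎

The second lemma adapts the classical construction of Chebyshev polynomials to the slit strip.

**Lemma 4.** *Fix $\alpha\in(0,1)$. For all $\xi$ in an infinite arithmetic progression of positive numbers, there is an even, $2\pi$-periodic analytic function $B$ on $\{|\operatorname{Im}z|<b\}$, real on $\mathbb R$, such that*
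$$
|B|\le e^\xi\text{ in the strip},\qquad|B|\le1\text{ on }J_\alpha,\qquad B=\cosh(\xi U_\alpha)\text{ on }\mathbb R\setminus J_\alpha.
$$

*Proof.* Let $\widetilde U$ be a harmonic conjugate of $U_\alpha$ on the upper half of the strip. It extends across each gap between the slits. It is constant along each gap, because the vertical derivative of $U_\alpha$ vanishes there. Normalize it to be zero on the gap containing $0$.

By periodicity of $U_\alpha$, the difference $\widetilde U(z+2\pi)-\widetilde U(z)$ is a constant $\chi$. Choose $\xi>0$ with $\xi\chi\in2\pi\mathbb Z$, and put
$$
B=\cosh\{\xi(U_\alpha+\mathrm i\widetilde U)\}.
$$
This function is periodic, and $\operatorname{Im}B=\sinh(\xi U_\alpha)\sin(\xi\widetilde U)$. The first factor tends to zero on the slits, and the second tends to zero on the gaps. By Schwarz reflection, $B$ extends analytically to the whole strip.

The bounds follow from $|B|\le\cosh(\xi U_\alpha)$. On the gaps, $B=\cosh(\xi U_\alpha)$. In particular, $B$ is even on the central gap, and hence everywhere. ∎

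*Upper bound.* Fix $\alpha'\in(\alpha,1)$, and choose $\eta\in(0,1)$ with $\alpha/(1-\eta)+\eta<\alpha'$. Let $f$ be admissible.

At most $K/(1-\eta)$ frequencies have $\ell_j>1-\eta$. Among the rest, at most $\eta n$ have $|f_j|>1/(\eta\sqrt n)$. Let $J$ be the periodic union of the closed intervals of length $2\pi/n$ centred at all remaining frequencies. For large $n$, its complement has length at most $2\pi\alpha'$ per period.

Since $|f'|\le1$, we have $|f|\le1/(\eta\sqrt n)+\pi/n$ on $J$. Lemma 3 gives $\|f\|_\infty\le Cn^{-(1-\theta(\alpha'))/2}$. By Proposition 2(a),
$$
R\le Cn^{(1+\theta(\alpha'))/2},
$$
uniformly over designs. Let $\alpha'\downarrow\alpha$.

*Lower bound.* Fix $\alpha'\in(0,\alpha)$. Apply Lemma 4 at $\alpha'$, with $e^\xi\asymp\sqrt n/(\log n)^3$. The $k$th Fourier coefficient of $B$ is at most $e^{\xi-b|k|}$ in absolute value. With $N=\lceil2b^{-1}\log n\rceil$, we therefore have $\|B-B^{[N]}\|_\infty\le1$ on $\mathbb R$ for large $n$. Put
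$$
f=\frac{B^{[N]}+2}{8\sqrt n}.
$$
Then $f\ge0$ on $\mathbb R$, $f\le1/(2\sqrt n)$ on $J_{\alpha'}$, and $\|f\|_w=O(N^2e^\xi/\sqrt n)=o(1)$.

For large $n$, every nonzero frequency excluded from the band lies in $J_{\alpha'}$. Hence $\sum_j(1-\ell_j)f_j^2\le\frac14+o(1)$, and $f$ is admissible.

Given $\eta>0$, we have $U_{\alpha'}\ge\theta(\alpha')-\eta$ on a fixed interval around zero inside the central gap. This interval contains a positive fraction of the Fourier frequencies. Proposition 2(b) now gives
$$
R\ge c\sqrt n\,e^{\xi(\theta(\alpha')-\eta)}=n^{(1+\theta(\alpha')-\eta)/2+o(1)}.
$$
Let $\eta\downarrow0$ and $\alpha'\uparrow\alpha$. Since $K\asymp n$, the proof is complete. ∎
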